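\documentclass{easychair}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\negate}{\overline}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Hall}{\operatorname{Hall}}
\newcommand{\Root}{\operatorname{Root}}
\newcommand{\cost}{\operatorname{cost}}

\title{A resolution proof of the Pigeonhole Principle\\of length $O(1.995^n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{}
\titlerunning{A resolution proof of the Pigeonhole Principle of length $O(1.995^n)$}

\begin{document}

\maketitle

\begin{abstract}
Without its RAT rule, the DRAT format is essentially resolution, and the Pigeonhole Principle with $n+1$ pigeons and $n$ holes then needs exponentially long proofs.
The classical proof has length $2^n$, up to a polynomial factor.
We show that the base $2$ is not optimal, by constructing resolution refutations of length $O(1.995^n)$.
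Regular resolution cannot do this: on the standard formula it needs length $\Omega(2^n/n^{3/2})$.
We also consider re-encoding the at-most-one constraint of each hole separately, with polynomially many auxiliary variables, so that unit propagation still detects collisions.
This changes the length of the shortest proof by at most a polynomial factor, and that length is always $\Omega(1.165^n)$.
\end{abstract}

\section{Introduction}

When a SAT solver produces a long proof, the fault may lie with its heuristics, with the encoding of the problem, or with the proof system.
To tell these apart, one needs to know the length of the shortest proof.
If that length is exponential, the quantity that matters is the base of the exponent.

The standard test case is the formula PHP($n$), which asserts that $n+1$ pigeons fit into $n$ holes.
Haken \cite{haken} showed that its resolution refutations have length $2^{\Omega(n)}$, and Beame and Pitassi \cite{bp} gave a short proof of the bound $2^{n/20}\approx 1.035^n$.
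In the other direction there is a classical refutation of length $2^n\cdot\mathrm{poly}(n)$, which can be made regular (see \cite{raz}).
Buss and Pitassi \cite{busspitassi} found shorter refutations when far more pigeons are available.
For $n+1$ pigeons, we know of no earlier refutation with a base below $2$.

Proofs that introduce new variables can be much shorter, as Cook \cite{cook} showed.
Grosof, Zhang, and Heule \cite{gzh} constructed DRAT proofs with about $\frac52n^3$ clauses, using a compact encoding of the ``at most one pigeon per hole'' (AMO) constraint.
They also gave that encoding directly to \texttt{CaDiCaL} and \texttt{Kissat}, which on these instances essentially search for resolution proofs.
The proofs became shorter than with the pairwise encoding, but remained exponential.
Their experiment thus shows one exponential curve for each encoding, and it leaves open how far down either curve could go.
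This suggests the following question:

\begin{quote}
Can a proof of PHP($n$) without RAT steps beat the base $2$, and does the answer depend on the AMO encoding?
\end{quote}

We show that it can, and that no re-encoding is needed. Our contributions are as follows:
\begin{itemize}
\item In \cref{sec:proof,sec:counting}, we construct a resolution refutation of PHP($n$) of length $O(1.995^n)$.
\item In \cref{sec:regular}, we show that regular resolution refutations of PHP($n$) have length $\Omega(2^n/n^{3/2})$.
So the classical proof is optimal among regular proofs up to a polynomial factor, and general resolution beats it by an exponential factor.
Much larger gaps between the two systems are known for formulas designed for that purpose \cite{ajpu}. Ours holds for the unmodified pigeonhole formula.
\item In \cref{sec:general,sec:encodings}, we treat encodings that handle each hole separately, detect collisions by unit propagation, and have polynomially many variables. These include both encodings in \cite{gzh}.
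Their shortest proofs without RAT steps have the same length up to polynomial factors, and this length lies between $\Omega(1.165^n)$ and $O(1.995^n)$.
\end{itemize}
The results are asymptotic, and we claim no gain for values of $n$ that a solver can reach.
We do not determine the optimal base for general resolution.

\section{Background}

\subsection{Background on resolution and RUP}

We view clauses as sets of literals.
A \emph{resolution step} derives $C\vee D$ from the premises $C\vee x$ and $D\vee\negate x$, and $x$ is its \emph{pivot}.
A \emph{refutation} derives the empty clause, and its \emph{length} is its number of steps.
It is \emph{regular} if no path in its derivation graph uses the same pivot twice.

A clause $C$ has the \emph{reverse unit propagation} (RUP) property for a formula if unit propagation reaches a conflict once all literals of $C$ are set to false.
A \emph{RUP refutation} is a DRAT proof in which every added clause has this property.
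As in \cite{gzh}, its length is the number of added clauses.
Every resolution step is a RUP step.
Conversely, a RUP refutation of length $s$ of a formula with $\nu$ variables gives a resolution refutation of length at most $\nu s$, by resolving backwards along each propagation \cite{bks}.

\subsection{Background on the Pigeonhole Principle}

Let $P=\{0,\dots,n\}$ be the set of pigeons, and let $1,\dots,n$ be the holes.
The formula PHP($n$) has a \emph{pigeon clause} $x_{p1}\vee\dots\vee x_{pn}$ for each $p\in P$, and a \emph{hole clause} $\negate x_{ph}\vee\negate x_{qh}$ for each hole $h$ and all $p<q$.

We use the monotone form of resolution due to Buss and Pitassi \cite{busspitassi}, in the following notation.
A \emph{box} is a tuple $B=(B_1,\dots,B_n)$ of subsets of $P$.
We say that $B$ \emph{restricts} hole $h$ to $B_h$, and that $h$ is \emph{unrestricted} if $B_h=P$.
The box stands for the clause
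\[
\cl(B)=\bigvee_{h}\ \bigvee_{p\notin B_h}x_{ph},
\]
which says that some restriction is violated.
We write $B\le B'$ if $B_h\subseteq B'_h$ for all $h$.

A \emph{box refutation} is a sequence of boxes ending in $(P,\dots,P)$, in which each box $B$ is justified in one of two ways:
\begin{itemize}
\item \emph{Axiom}: some pigeon belongs to none of the sets $B_h$.
\item \emph{Split on hole $h$}: there are earlier boxes $B',B''$ with $B_h\subseteq B'_h\cup B''_h$, and with $B_g\subseteq B'_g\cap B''_g$ for all $g\ne h$.
\end{itemize}
Taking $B'=B''$, we may derive any $B\le B'$ from $B'$.

\begin{lemma}[after \cite{busspitassi}]\label{lem:boxes}
A box refutation with $s$ boxes gives a resolution refutation of PHP($n$) of length at most $(n+1)^2s$.
\end{lemma}

\begin{proof}
For each box $B$ we derive a subclause of $\cl(B)$.
For an axiom, a pigeon clause will do.
For a split on $h$, suppose we have $C'\subseteq\cl(B')$ and $C''\subseteq\cl(B'')$.
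The literals of $C'$ outside $\cl(B)$ are the $x_{ph}$ for $p$ in some set $U\subseteq B_h\setminus B'_h$.
Those of $C''$ are given likewise by a set $V\subseteq B_h\setminus B''_h$.
The sets $U$ and $V$ are disjoint, and if either is empty we are done.
Otherwise, for each $q\in V$, resolve $C'$ with the hole clauses $\negate x_{ph}\vee\negate x_{qh}$ for $p\in U$.
This gives a subclause of $\cl(B)\vee\negate x_{qh}$.
Resolving $C''$ with these $|V|$ clauses finishes the derivation, in $|V|(|U|+1)$ steps overall.
\end{proof}

We describe box refutations backwards, as strategies in the sense of Pudl\'ak \cite{pudlak}.
At a box $B$ we may \emph{ask} whether hole $h$ lies in a set $Q\subseteq P$.
The two answers replace $B_h$ by $B_h\cap Q$ and by $B_h\setminus Q$, and $B$ follows from the two resulting boxes by a split.
We may also \emph{forget}, by moving to any $B'\ge B$.
To \emph{locate} a pigeon $p$, we go through the holes $h$ with $p\in B_h$ and ask whether $h$ lies in $\{p\}$, stopping at the first positive answer.
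If all answers are negative, we have reached an axiom.

For a set $T$ of pigeons and a set $F$ of holes with $|F|<|T|$, let $\Hall(T,F)$ be the box that restricts every hole outside $F$ to $P\setminus T$ and leaves $F$ unrestricted.
If $F$ is empty, this is an axiom.
Otherwise, locate the least pigeon $p$ of $T$.
It can only be found in a hole $h\in F$, and we then move to $\Hall(T\setminus\{p\},F\setminus\{h\})$.
Hence the derivation of $\Hall(T,F)$ needs only those boxes $\Hall(T',F')$ in which $T'$ is a final segment of $T$ and $F'\subseteq F$.
The classical $2^n\cdot\mathrm{poly}(n)$ bound is the case in which $T=P$ and $F$ contains every hole.

\section{High-level Overview}

The classical proof locates the pigeons one at a time and remembers which holes have been used.
After $k$ pigeons there are $\binom nk$ possibilities.
Only the levels near $k=n/2$ are too expensive, so it is enough to cross a window of levels around $n/2$ more cheaply.

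Let $L$ be the set of pigeons that come before the window, and group a small fraction of the holes into pairs.
If exactly one hole of a pair holds a pigeon of $L$, we forget everything about the pair, but we go on counting it as one used hole.
A pair then has three states instead of four.
After the window we ask about the pair again.
The answer may now be that neither hole holds a pigeon of $L$, which makes our count wrong.
In that case we \emph{mark} the pair, remember this answer permanently, and start over.
Each pair is marked at most once, so the process ends.

The three-state treatment of two bits is the familiar reason why a decision list of conjunctions can compute parity with fewer than $2^n$ terms: test for $00$, test for $11$, and otherwise presume that the sum is $1$.
See \cite{bbgl} for the closely related model of thresholds of conjunctions.

One obstacle remains.
If pigeons of the window can land in marked pairs, we must record both the marks and the landings, and a pair has six states.
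We prevent this by choosing the pigeons of the window afresh in each round, so that they avoid the marked pairs.
Recording that choice costs a factor of $25/16$ for each marked pair.
A pair therefore contributes $2+25/16$ to the count, which is still less than $4$.

\section{Our refutation of the Pigeonhole Principle formula}
\label{sec:proof}

\subsection{Detailed overview of the construction}

Put
\[
\ell=\lfloor0.463\,n\rfloor,\qquad r=n+1-\ell,\qquad m=\lfloor0.023\,n\rfloor .
\]
Let $L$ consist of the first $\ell$ pigeons and $R$ of the other $r$.
Fix $m$ disjoint pairs of holes.
The remaining $n-2m$ holes are called \emph{ordinary}.
Whenever we go through holes, pairs or pigeons, we do so in a fixed order.

Let $M$ and $D$ be disjoint sets of pairs.
The pairs in $M$, and their holes, are \emph{marked}.
The pairs in neither set are \emph{open}.
The box $\Root(M,D)$ restricts the marked holes to $R$ and the holes of $D$ to $L$.
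Here and below, holes that we do not mention are unrestricted.
Our goal is to derive $\Root(\emptyset,\emptyset)=(P,\dots,P)$.

A \emph{round} starts at $\Root(M,D)$ and has the following stages:
\begin{itemize}
\item Choose a window $W\subseteq R$ that avoids the marked holes (\cref{sec:window}).
\item Count the holes that are presumed to hold pigeons of $L$ (\cref{sec:count}).
\item If there are fewer than $\ell$, check the open pairs and finish with a Hall box for $L$ (\cref{sec:left}).
\item Otherwise, cross the window (\cref{sec:cross}). Then check the open pairs and finish with a Hall box for $R\setminus W$ (\cref{sec:right}).
\end{itemize}
A round may also end early at another root.
We write $j=|M|$ throughout.

Each stage names a family of boxes.
From a named box, a decision tree with $O(n)$ questions leads, after forgetting, to axioms and to other named boxes.
The roots and the Hall boxes that we use also count as named.

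\subsection{Choosing the window}
\label{sec:window}

For $0\le j\le m$, let $w_j=\lfloor(r-2j+1)/5\rfloor$.
The windows come from a standard random covering argument.

\begin{lemma}\label{lem:cover}
There is a family $\mathcal W_j$ of at most $\lceil r(r+1)(5/4)^{2j}\rceil$ subsets of $R$, each of size $w_j$, such that every $X\subseteq R$ with $|X|\le2j$ is disjoint from some member of $\mathcal W_j$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be the probability of exactly $w_j$ successes in $t$ independent trials with success probability $1/5$.
For $t=r-2j$, the value $w_j$ is a most likely number of successes, so $\pi_{r-2j}\ge1/(r+1)$.
A uniformly random $w_j$-subset of $R$ therefore misses a given $X$ with probability at least
\[
\binom{r-2j}{w_j}\Big/\binom r{w_j}=\Bigl(\frac45\Bigr)^{2j}\frac{\pi_{r-2j}}{\pi_r}\ge\frac{(4/5)^{2j}}{r+1}.
\]
Draw the stated number of subsets independently.
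The probability that all of them meet $X$ is at most $e^{-r}$, and there are at most $2^r$ choices of $X$.
\end{proof}

The named boxes of this stage are indexed by $M$, $D$, a counter $i\le 2j$, and a set $X\subseteq R$ with $|X|\le i$.
Such a box is $\Root(M,D)$ with the first $i$ marked holes further restricted to $X$.
The root itself is the case $i=0$.

If $i<2j$, we ask which pigeon $p\in R$ is in the next marked hole, using $r-1$ questions.
We then move to the box with counter $i+1$ and set $X\cup\{p\}$.
If $i=2j$, we pick $W\in\mathcal W_j$ disjoint from $X$.
We forget $X$, and keep only that the marked holes are restricted to $R\setminus W$ and the holes of $D$ to $L$.

\subsection{The presumed count}
\label{sec:count}

Next we ask of each ordinary hole whether it lies in $L$, and we keep the answers.
The named boxes are indexed by $M$, $D$, $W$, the number of ordinary holes asked so far, and the set $I$ of those found in $L$.

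When all have been asked, we compute the \emph{presumed count}
\[
c(M,D,I)=|I|+2|D|+\bigl(m-|M|-|D|\bigr).
\]
Each open pair contributes $1$, although the box says nothing about its holes.

\subsection{The left check}
\label{sec:left}

Suppose that $c(M,D,I)<\ell$.
We forget $W$, so that the marked holes are again restricted to $R$.
We then go through the open pairs.
For each open pair $e$, we ask of both holes whether they lie in $L$.
\begin{itemize}
\item If neither does, we move to $\Root(M\cup\{e\},\emptyset)$.
\item If both do, we move to $\Root(M,D\cup\{e\})$.
\item If exactly one does, we keep both answers and continue.
\end{itemize}
The named boxes are those reached at the start and after each pair.
If we get through all open pairs, a set $F$ of exactly $c(M,D,I)$ holes is restricted to $L$, and all other holes are restricted to $R$.
Since $|F|<|L|$, we can move to $\Hall(L,F)$.

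\subsection{Crossing the window}
\label{sec:cross}

Suppose instead that $c(M,D,I)\ge\ell$.
For $0\le k\le w_j$, let $Q_k$ consist of $L$ and the first $k$ pigeons of $W$.
The named boxes of this stage are indexed by tuples $(M,W,k,D,I)$ satisfying
\begin{equation}\label{eq:invariant}
c(M,D,I)\ge\ell+k .
\end{equation}
Such a box restricts the marked holes to $R\setminus W$, and it restricts the holes of $I$ and of $D$ to $Q_k$.
We enter with $k=0$, by forgetting the restrictions on the ordinary holes outside $I$.

If $k<w_j$, we locate the $(k+1)$st pigeon $p$ of $W$.
As $p$ lies neither in $Q_k$ nor in $R\setminus W$, there are only two kinds of places where it can be found.
\begin{itemize}
\item It is in an ordinary hole $h\notin I$. We move to $(M,W,k+1,D,I\cup\{h\})$.
\item It is in a hole of an open pair $e$. We ask whether the other hole of $e$ lies in $L$.
If so, we move to $(M,W,k+1,D\cup\{e\},I)$.
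If not, both holes of $e$ lie in $R$, and we move to $\Root(M\cup\{e\},\emptyset)$.
\end{itemize}
Both moves that increase $k$ also increase the presumed count by one, so \eqref{eq:invariant} is preserved.

\subsection{The right check}
\label{sec:right}

When $k=w_j$, we go through the pairs that are still open.
For each open pair $e$, we ask of both holes whether they lie in $L$.
If neither does, we move to $\Root(M\cup\{e\},\emptyset)$.
Otherwise we keep one hole of $e$ restricted to $L$, forget the answer for the other, and continue.
Again the named boxes are those reached at the start and after each pair.

If we get through all open pairs, then $c(M,D,I)$ holes are restricted to subsets of $L\cup W$.
Let $F$ be the set of the remaining holes. By \eqref{eq:invariant},
\begin{equation}\label{eq:F}
|F|=n-c(M,D,I)\le n-\ell-w_j=|R\setminus W|-1 .
\end{equation}
So we can move to $\Hall(R\setminus W,F)$.

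\subsection{Ordering the boxes}

It remains to list the named boxes so that each one follows those to which it moves.
The Hall boxes come first, in order of increasing $|F|$.
Then we take the sets $M$ in order of decreasing size.

For a given $M$, we first list the boxes of the right check and then those of the crossing, each stage from its end to its beginning.
The only roots they need have a larger $M$.
We then take the sets $D$ in order of decreasing size.
For each $D$ we list the boxes of the left check, of the presumed count, and of the choice of the window, again backwards.
The roots they need have a larger $M$, or the same $M$ and a larger $D$.

The list ends with $\Root(\emptyset,\emptyset)$.
Inserting the decision trees turns it into a box refutation with $O(n)$ boxes for each named box.

\section{Counting Clauses}
\label{sec:counting}

We write $\lesssim$ for an inequality that holds up to a factor polynomial in $n$.
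Counters and rounding can thus be ignored.
For $0<v\le1$, the binomial theorem gives
\begin{equation}\label{eq:tail}
\sum_{i\le f}\binom ti\le v^{-f}(1+v)^t .
\end{equation}

\subsection{Choosing the window}

There are $3^m$ choices of $(M,D)$, and $X$ is a subset of $R$ of size at most $2m$.
By \eqref{eq:tail} with $v=1/16$, the number of named boxes, including the roots, is
\[
\lesssim\bigl(3^{0.023}\cdot16^{0.046}\cdot(17/16)^{0.537}\bigr)^n\le e^{0.19\,n}.
\]

\subsection{The presumed count and the crossing}

In each of these stages, a named box is determined by a counter and by $M$, $D$, $W$ and $I$.
By \cref{lem:cover}, the number of boxes is
\[
\lesssim 2^{n-2m}\sum_{j=0}^m\binom mj2^{m-j}\Bigl(\frac{25}{16}\Bigr)^j
=2^n\Bigl(\frac{57}{64}\Bigr)^m
\lesssim\bigl(2\cdot(57/64)^{0.023}\bigr)^n\le e^{0.69049\,n}.
\]

\subsection{The left check and its Hall boxes}

Given a named box of the left check, form a set $F$ from $I$, the holes of $D$, and one hole of each open pair.
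We take the hole found in $L$ if the pair has been examined, and its first hole otherwise.
Then $|F|=c(M,D,I)<\ell$.
The set $F$ determines $M$ as the pairs it misses, $D$ as the pairs it contains, and $I$ as its ordinary holes.
Together with a counter, it therefore determines the box.

The Hall boxes needed for $L$ are also determined by a counter and a set of fewer than $\ell$ holes.
By \eqref{eq:tail} with $v=6/7$, the total is
\[
\lesssim\sum_{i<\ell}\binom ni\le\bigl((13/7)\cdot(7/6)^{0.463}\bigr)^n\le e^{0.69042\,n}.
\]

\subsection{The right check and its Hall boxes}

Given a named box of the right check, form $F$ from the marked holes, the ordinary holes outside $I$, and one hole of each open pair.
We take the forgotten hole if the pair has been examined, and its first hole otherwise.
As before, the box is determined by $F$, $W$ and a counter.
The set $F$ satisfies \eqref{eq:F} and contains all $2j$ marked holes.
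Since $w_j\ge(r-2j-3)/5$, the number of ordinary holes in $F$ is at most
\[
r-w_j-1-2j\le\tfrac45(r-2j).
\]

The same bound holds for every subset of $F$.
So each Hall box needed for $R\setminus W$ is also determined by $W$, a counter, and a set with at most $\frac45(r-2j)$ ordinary holes.
We allow all $4^m$ subsets of the paired holes, and apply \eqref{eq:tail} with $v=4/5$ to the ordinary ones.
The total is
\begin{align*}
&\lesssim\sum_{j=0}^m\Bigl(\frac54\Bigr)^{2j}\,4^m\Bigl(\frac95\Bigr)^{n-2m}\Bigl(\frac54\Bigr)^{\frac45(r-2j)}
\lesssim4^m\Bigl(\frac95\Bigr)^{n-2m}\Bigl(\frac54\Bigr)^{\frac45r+\frac25m}\\
&\lesssim\bigl(2^{0.046}\cdot(9/5)^{0.954}\cdot(5/4)^{0.4388}\bigr)^n\le e^{0.69056\,n}.
\end{align*}

All four counts are $\lesssim e^{0.6906\,n}$, while $\ln1.995>0.69064$.
The difference absorbs all polynomial factors, including the one from \cref{lem:boxes}.
We have proved the following.

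\begin{theorem}\label{thm:upper}
PHP($n$) has a resolution refutation, and hence a RUP refutation, of length $O(1.995^n)$.
\end{theorem}

\section{Lower Bounds}

Both lower bounds use Haken's \emph{critical assignments} \cite{haken}.
A critical assignment $\alpha$ leaves out one pigeon $u(\alpha)$ and places the other pigeons $q$ in distinct holes $\alpha(q)$.
There are $(n+1)!$ of them.

For $q\ne u(\alpha)$, let $\alpha^q$ be the critical assignment obtained by giving the hole of $q$ to $u(\alpha)$.
Both proofs average over the involution
\begin{equation}\label{eq:swap}
(\alpha,q)\longmapsto(\alpha^q,u(\alpha)).
\end{equation}

\subsection{Regular resolution}
\label{sec:regular}

Our refutation asks about the same hole many times.
The next theorem shows that repeated pivots cannot be avoided.

\begin{theorem}\label{thm:regular}
For $n\ge1$, every regular resolution refutation of PHP($n$) has length at least
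\[
\frac1{n+2}\binom{n+1}{\lfloor(n+3)/2\rfloor}=\Omega\bigl(2^n/n^{3/2}\bigr).
\]
\end{theorem}

Fix a regular refutation.
We read it as a read-once branching program, as in \cite{rwy}.
The \emph{path} of $\alpha$ starts at the empty clause.
At each derived clause it \emph{queries} the pivot and moves to the premise whose pivot literal is false under $\alpha$.
Every clause on the path is false under $\alpha$, so the path ends at the pigeon clause of $u(\alpha)$.
Every variable of a clause on the path has been queried before that clause is reached.

After $t$ queries, draw an arc from a pigeon $p$ to a pigeon $q\ne u(\alpha)$ if neither $x_{p\alpha(q)}$ nor $x_{q\alpha(q)}$ has been queried.
Let $T_t(\alpha)$ be the set of pigeons reachable from $u(\alpha)$.
These sets decrease from $P$ at the start of the path to $\{u(\alpha)\}$ at its end.
We first show, by the alternating path argument behind the Dulmage--Mendelsohn decomposition \cite{dm}, that the current clause determines them.

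\begin{lemma}\label{lem:determined}
For each clause $C$ of the refutation, there are sets $T(C)$ and $H(C)$ with the following property.
If the path of $\alpha$ reaches $C$ after $t$ queries, then $T_t(\alpha)=T(C)$, and $\alpha$ maps $T(C)\setminus\{u(\alpha)\}$ onto $H(C)$.
\end{lemma}

\begin{proof}
Call a pigeon \emph{live} if its pigeon clause is used in the derivation of $C$.
Call a hole \emph{free} if none of its variables occurs negatively in $C$.
Let $G$ be the bipartite graph that joins a live pigeon $p$ to a free hole $h$ whenever the literal $x_{ph}$ is not in $C$.
This graph does not depend on any assignment.
Now let the path of $\alpha$ reach $C$ after $t$ queries, and put $u=u(\alpha)$, which is live.

No matching of $G$ covers all live pigeons.
Otherwise, set to true exactly the variables of that matching and the variables occurring negatively in $C$.
The latter are true under $\alpha$, so they belong to distinct holes, and none of those holes is free.
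The resulting assignment satisfies all hole clauses and all live pigeon clauses but falsifies $C$, which contradicts soundness.

For a live pigeon $p$, the literal $x_{ph}$ is absent from $C$ if and only if its variable has not yet been queried.
Indeed, if it is absent, the variable is a pivot in the derivation of $C$, and regularity forbids an earlier query.
The converse holds because all variables of $C$ have been queried.
In particular, for a live $q\ne u$ the true literal $x_{q\alpha(q)}$ is absent, so its variable is unqueried and the hole $\alpha(q)$ is free.
Thus $\alpha$ gives a matching of $G$ that covers every live pigeon except $u$.

Every $q\in T_t(\alpha)$ is live.
To see this, take a simple chain of arcs from $u$ to $q$, and move each pigeon on it into the hole of the next.
Only unqueried variables change.
So the path of the new critical assignment also passes through $C$, and it ends at the pigeon clause of $q$.
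Among live pigeons, there is an arc from $p$ to $q$ exactly when $G$ joins $p$ to $\alpha(q)$.
Hence $T=T_t(\alpha)$ is the set of pigeons reachable from $u$ by alternating paths in $G$.

There is no augmenting path, so the neighborhood of $T$ is $\alpha(T\setminus\{u\})$, which has $|T|-1$ elements.
Conversely, let $T'$ be any set of live pigeons with fewer than $|T'|$ neighbors.
It must contain $u$ and have neighborhood $\alpha(T'\setminus\{u\})$.
It is then closed under alternating steps, so it contains $T$.
Thus $T$ is the unique minimal set violating Hall's condition in $G$.
We take $T(C)$ to be this set and $H(C)$ to be its neighborhood.
\end{proof}

\begin{proof}[Proof of \cref{thm:regular}]
Say that $\alpha$ \emph{seats} a pigeon $q\ne u(\alpha)$ if, for some $t$, we have $q\in T_t(\alpha)$ and query $t+1$ is $x_{q\alpha(q)}$.
That query removes $q$ from the reachable set.

Consider a pair $(\alpha,q)$, and put $p=u(\alpha)$ and $h=\alpha(q)$.
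The assignments $\alpha$ and $\alpha^q$ differ only in $x_{ph}$ and $x_{qh}$, and their paths have different ends.
So the paths agree until one of these two variables is first queried.
If it is $x_{qh}$, then $\alpha$ seats $q$.
If it is $x_{ph}$, then $\alpha^q$ seats $p$.
By \eqref{eq:swap}, a critical assignment seats at least $n/2$ pigeons on average.

Call $\alpha$ \emph{good} if it seats at least $(n-1)/2$ pigeons.
Every assignment seats at most $n$ pigeons, and one that is not good seats at most $n/2-1$.
Hence at least a fraction $2/(n+2)$ of the critical assignments are good.

On the path of a good $\alpha$, take the step from a clause $C$ to a premise $C'$ at which $|T(C)|>(n+1)/2\ge|T(C')|$.
It divides the pigeons into three parts,
\[
A=P\setminus T(C),\qquad J=T(C)\setminus T(C'),\qquad Z=T(C').
\]
A single query removes all of $J$, so $J$ contains at most one seated pigeon.
It does not contain $u(\alpha)$.
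Therefore $|J|\le1+n-(n-1)/2$, and all three parts have size at most $k=\lfloor(n+3)/2\rfloor$.

By \cref{lem:determined}, any critical assignment whose path takes this step leaves out a pigeon of $Z$.
It maps the rest of $Z$ onto $H(C')$, maps $J$ onto $H(C)\setminus H(C')$, and maps $A$ onto the remaining holes.
Since the factorial is log-convex, the number of such assignments is at most
\[
|A|!\,|J|!\,|Z|!\le k!\,(n+1-k)!\,.
\]
The good assignments therefore use at least $\frac2{n+2}\binom{n+1}k$ different steps $(C,C')$.
Each derived clause has two premises, and the bound follows.
\end{proof}

\subsection{General resolution}
\label{sec:general}

Without regularity, the same involution gives a smaller base.
We prove the bound for boxes, and transfer it to resolution and RUP in \cref{sec:encodings}.
We need Br\`egman's theorem \cite{bregman}: a bipartite graph with $n$ vertices on each side, whose degrees on one side are $d_1,\dots,d_n\ge1$, has at most $\prod_i(d_i!)^{1/d_i}$ perfect matchings.

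\begin{lemma}\label{lem:general}
Every box refutation has $\Omega\bigl((e/2)^{n/2}/n^2\bigr)$ boxes.
\end{lemma}

\begin{proof}
Assume that $n$ is large.
A box $B$ \emph{contains} $\alpha$ if $q\in B_{\alpha(q)}$ for all $q\ne u(\alpha)$.
The \emph{degree} $d_B(p)$ is the number of holes $h$ with $p\in B_h$.
For $1\le a\le n$, let $B^a(\alpha)$ be the first box that contains $\alpha$ and gives $u(\alpha)$ degree at least $a$.

Suppose that a box $B$ contains $\beta$ and that $d_B(u(\beta))>b\ge1$.
Then $B$ is not an axiom.
One of its two premises contains $\beta$, and degrees there are smaller by at most one.
So $B^b(\beta)$ comes strictly before $B$.

Let $E_{ab}(\alpha,q)$ be the statement that $B^a(\alpha)$ contains $\alpha^q$ and gives $q$ degree greater than $b$.
It implies that $B^b(\alpha^q)$ comes strictly before $B^a(\alpha)$.
Hence $E_{ab}(\alpha,q)$ and $E_{ba}(\alpha^q,u(\alpha))$ cannot both hold.
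Let $g(a,b)$ be the average over $\alpha$ of the number of pigeons of degree at most $b$ in $B^a(\alpha)$.
The box $B^a(\alpha)$ contains $\alpha^q$ for at least $a$ pigeons $q$, so on average $E_{ab}(\alpha,q)$ holds for at least $a-g(a,b)$ of them.
By \eqref{eq:swap},
\begin{equation}\label{eq:g}
g(a,b)+g(b,a)\ge a+b-n .
\end{equation}

Put $k=\lceil n/2\rceil$ and $\mu_b=\ln\frac{b+1}b$, and let $a$ and $b$ range over $k,\dots,n-1$. Define
\[
\cost(B)=\sum_{p\in P}\ln\frac n{\max(d_B(p),k)}=\sum_b\mu_b\,\bigl|\{p:d_B(p)\le b\}\bigr| .
\]
We have $\mu:=\sum_a\mu_a\le\ln2$ and $\sum_aa\mu_a\ge\sum_a\frac a{a+1}\ge n/2-2$.
Choose $\alpha$ uniformly, and independently choose $a$ with probability $\mu_a/\mu$.
By \eqref{eq:g}, the expected cost of $B^a(\alpha)$ is
\[
\frac1\mu\sum_{a,b}\mu_a\mu_b\,g(a,b)\ge\frac1{2\mu}\sum_{a,b}\mu_a\mu_b(a+b-n)=\sum_aa\mu_a-\frac{n\mu}2\ge\frac{1-\ln2}2\,n-2 .
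\]
Costs lie between $0$ and $n+1$.
So at least a fraction $1/(n+1)$ of the critical assignments are contained in a box of cost at least $(1-\ln2)n/2-3$.

Finally, $(d!)^{1/d}$ increases with $d$, and for $k\le d\le n$ it is at most $(d/e)(e\sqrt n)^{2/n}$ by Stirling's bound.
Each pigeon contributes at most $\ln2$ to the cost.
By Br\`egman's theorem, the number of critical assignments in $B$ that leave out a given pigeon is therefore at most $2e^2n\,(n/e)^ne^{-\cost(B)}$.
As $(n/e)^n\le n!$, the box contains at most a fraction $2e^2n\,e^{-\cost(B)}$ of all critical assignments.
The lemma follows.
\end{proof}

\section{Changing the AMO encoding}
\label{sec:encodings}

A \emph{local encoding} of PHP($n$) consists of the pigeon clauses and one formula $E_h$ for each hole $h$.
The variables of $E_h$ are $x_{0h},\dots,x_{nh}$ and auxiliary variables that occur nowhere else.
We require two properties:
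\begin{itemize}
\item For each pigeon $p$, the formula $E_h$ has a model $\sigma_{hp}$ in which $x_{ph}$ is true and every other $x_{qh}$ is false.
\item Each hole clause $\negate x_{ph}\vee\negate x_{qh}$ has the RUP property for $E_h$.
\end{itemize}
The pairwise encoding is local.
So is the recursive encoding of \cite{gzh}: a true literal in one group propagates along the chain of auxiliary variables until it conflicts with the second true literal.

\begin{theorem}\label{thm:encodings}
Let $\rho(\Phi)$ be the length of the shortest RUP refutation of $\Phi$.
If $\Phi$ and $\Phi'$ are local encodings of PHP($n$), and $\Phi$ has $\nu$ variables, then $\rho(\Phi')=O(n^2\nu\,\rho(\Phi))$.
Moreover, $\rho(\Phi)=O(1.995^n)$.
If $\nu$ is bounded by a polynomial in $n$, then $\rho(\Phi)=\Omega(1.165^n)$.
\end{theorem}

\begin{proof}
Let $s$ be the least number of boxes in a box refutation.
From any local encoding, at most $n^3$ RUP steps add all the hole clauses.
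The upper bound now follows from \cref{thm:upper}, and \cref{lem:boxes} gives
\begin{equation}\label{eq:one}
\rho(\Phi')\le n^3+(n+1)^2s .
\end{equation}

For the converse, we extend the translation of \cite{busspitassi} to auxiliary variables.
Take a resolution refutation of $\Phi$ of length at most $\nu\rho(\Phi)$.
For a clause $C$, let $B(C)_h$ be the set of pigeons $p$ such that $\sigma_{hp}$ falsifies every literal of $C$ that belongs to hole $h$.
Call a box \emph{void} if one of its sets is empty.
Pigeon clauses become axioms, the clauses of each $E_h$ become void boxes, and the empty clause becomes $(P,\dots,P)$.
A resolution step whose pivot belongs to hole $h$ becomes a split on $h$.

Suppose that the conclusion of such a split is not void but one premise is.
The empty set of that premise must be at hole $h$.
The other premise is then not void, and it justifies the conclusion on its own.
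So deleting the void boxes leaves a box refutation, and
\begin{equation}\label{eq:two}
s\le\nu\rho(\Phi)+n+1 .
\end{equation}
Since $\nu\ge n(n+1)$, inequalities \eqref{eq:one} and \eqref{eq:two} give the comparison of $\Phi$ and $\Phi'$.
The lower bound follows from \eqref{eq:two} and \cref{lem:general}, because $\sqrt{e/2}>1.1658$.
\end{proof}

\section{Conclusion}

The classical refutation of PHP($n$) has the optimal base for regular resolution, but not for general resolution, which achieves length $O(1.995^n)$.
Local encodings with polynomially many variables cannot change the optimal base.
In particular, for the two encodings compared by Grosof, Zhang, and Heule, the lengths of the shortest RUP proofs differ by at most a polynomial factor.

Several questions remain.
Where between $1.165$ and $1.995$ does the optimal base lie?
Our parameters were chosen to keep the count simple, and larger groups of holes or nested windows may do better.
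What is the least $n$ for which the shortest refutation of PHP($n$) is shorter than every regular one?
Finally, our proof gains by discarding information and restarting when a presumption fails.
Can a solver be guided to use restarts in the same way?

\end{document}
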